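# Paired-Permutation Testing for Equal $F_1$: Sharp Error Rates and a Lower Bound for Structured Test Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zmigrod, Vieira and Cotterell (2022) compute exact paired-permutation $p$-values for statistics built from additive totals, including the difference in $F_1$. These $p$-values are exact when the two systems are exchangeable. We determine how far the method extends to the weaker hypothesis that the systems have equal scores. We consider two-tailed tests on $N\to\infty$ i.i.d. entries of at most $G$ tokens each.

For the difference in $F_1$, we find the worst limiting false-rejection rate exactly when $G=1$. For every $G$, we find its distance from 1 up to factors depending only on the score and the level. The rate can equal 1 already at $G=3$.

We then prove a lower bound on every repair that uses a fixed list of totals. For $G\ge2$, consider tests that hold their level at equal $F_1$, locally uniformly, and beat chance against all differences of order $N^{-1/2}$. The null distribution of their totals has $\Omega(N^5)$ support points, and $\Theta(N^5)$ is attained. The original test has $\Theta(N^2)$.

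## 1 Introduction

If two systems have the same $F_1$, how often does a significance test say that they differ? A standard recommendation in NLP is the paired-permutation test (Yeh, 2000; Dror et al., 2018). Zmigrod et al. (2022) removed its Monte Carlo error for *structured* statistics, which are functions of a few sums over the dataset. Their algorithm tabulates the joint distribution of these sums by convolution. They treat accuracy with one sum and $F_1$ with four.

Their null hypothesis is that swapping the two systems' outputs changes nothing, and nothing below contradicts their results. However, a high-precision system and a high-recall system can have equal $F_1$ without being exchangeable. Permutation tests are known to lose their level under such weaker hypotheses, sometimes badly (Romano, 1990; DiCiccio and Romano, 2017). Dividing the statistic by its standard error is the known remedy (Janssen, 1997; Konietschke and Pauly, 2012; Chung and Romano, 2013), and Ju and Jiang (2021) derive the standard error for two $F$-measures. We know of no earlier work that determines the size of the failure for $F_1$, or that bounds from below the number of totals any remedy must use.

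This paper does both. In §4 we determine the worst-case error of the $F_1$ test. We also show that, among smooth confusion-matrix metrics with no critical points, only those that rank systems by one fixed weighted count stay reliable on long entries.

In §5 we allow any fixed totals and any function of them. The convolution table has $\Theta(N^r)$ cells, where $r$ is the *rank* of the totals. The original $F_1$ test has rank 2. For $G\ge 2$, rank 5 is necessary and sufficient for a valid test that beats chance against all local alternatives. Table 1 gives the price of a lower rank. For macro-$F_1$ with $C$ classes, the required rank is $\Theta(C^2)$, against $O(C)$ for the plain difference (App. B).

| Rank | Cells | $F_1$ difference, in standard errors, that a valid test can miss |
|---|---|---|
| $\le2$ | $O(N^2)$ | unbounded (for $G\ge20$) |
| $3$ | $\Theta(N^3)$ | $\Omega(\sqrt G)$ |
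| $4$ | $\Theta(N^4)$ | $\Theta(\sqrt G)$ for the best test |
| $5$ | $\Theta(N^5)$ | at most $1.96$ for the best test |

*Table 1: Theorem 5 at level $0.05$. To "miss" is to have asymptotic power at most $1/2$.*

The lower bound concerns the distribution that the exact algorithm tabulates. It does not restrict Monte Carlo or normal approximations, or totals chosen after seeing the data.

## 2 Paired-Permutation Testing

**Preliminaries.** A **token** is a triple $(y,u,v)\in\{1,\dots,C\}^3$, holding a gold label and the predictions of systems $U$ and $V$. An **entry** $\omega$ is a sequence of between 1 and $G$ tokens. Its **swap** $\bar\omega$ exchanges $u$ and $v$ in every token. Let $X(\omega)$ and $X'(\omega)$ be the two confusion matrices, with rows indexed by gold labels.

For a signed measure $P$ on entries, write $Pf=\sum_\omega P(\omega)f(\omega)$. Let $\bar P$ be its image under swapping, and let $P^\circ=(P+\bar P)/2$. The data $\omega_1,\dots,\omega_N$ are i.i.d., with empirical distribution $\hat P$.

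A **metric** is a twice continuously differentiable, scale-invariant function $\varphi$ of a positive confusion matrix. Let $D(x)$ be the orthogonal projection of $\nabla\varphi(x)$ onto the matrices with zero row sums. We assume that $D(x)$ never vanishes, so the predictions always affect the score.

**The null hypothesis.** Define
$$\Delta(P)=\varphi(PX)-\varphi(PX'),\qquad \psi_P=\nabla\varphi(PX)\cdot X-\nabla\varphi(PX')\cdot X',\qquad \sigma(P)^2=P\psi_P^2 .$$
We call $P$ a **tie** if $\Delta(P)=0$.

The differential of $\Delta$ at $P$ is $\xi\mapsto\xi\psi_P$, and scale invariance gives $P\psi_P=0$. Hence $\sigma(P)/\sqrt N$ is the asymptotic standard error of $\Delta(\hat P)$. It is positive when $P$ has full support, because $D\ne0$. Multiplying $P$ by $\lambda$ divides $\sigma(P)^2$ by $\lambda$, so we may leave measures unnormalized when we take ratios.

**The test statistic and the $p$-value.** Given a statistic $T$, swap each entry independently with probability $1/2$. The $p$-value is the probability that the new statistic is at least the observed one. The test rejects when $p<\alpha$. We fix $0<\alpha\le1/4$ and define $z$ by $\mathbb P[|Z|>z]=\alpha$, where $Z$ is standard normal with distribution function $\Phi$. The **plain test** uses $T=|\Delta(\hat P)|$.

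**The $F_1$ score.** Here $C=2$. For system $U$, let $t$ count the true positives of an entry, and let $d$ count true positives plus errors. Define $t',d'$ likewise for $V$. Then $F_1=2t/(t+d)$, evaluated on totals, and it is smooth wherever $d>0$.

At a tie with common score $F\in(0,1)$, put
$$J=\frac F{2-F},\qquad a=Pd,\qquad b=Pd',\qquad R=t-Jd,\qquad R'=t'-Jd'.$$
Having common score $F$ means exactly that $PR=PR'=0$. With $c=2/(1+J)^2$, differentiation gives
$$\psi_P=c\Big(\frac Ra-\frac{R'}b\Big),\qquad \sigma(P^\circ)=\frac{2c}{a+b}\sqrt{P(R-R')^2}. \tag{1}$$
Let $\gamma$ be the expected number of gold positives. Then $Ja\le\gamma\le a$, and the same holds for $b$. The recalls $Ja/\gamma$ and $Jb/\gamma$ therefore lie in $[J,1]$, and
$$\frac{2\sqrt{ab}}{a+b}\ \ge\ \frac{2\sqrt J}{1+J}=\sqrt{F(2-F)}. \tag{2}$$

## 3 Structured Test Statistics

Following Zmigrod et al. (2022, App. B), a statistic is **structured** if
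$$T=h_N(S),\qquad S=\sum_{n=1}^N g(\omega_n),$$
for a fixed function $g$ with values in $\mathbb Z^m$. We allow $h_N$ to be arbitrary and to change with $N$.

Write $f^-(\omega)=f(\omega)-f(\bar\omega)$. Let $\mathcal G$ be the real span of the coordinates of $g^-$. The **rank** of the statistic is $r=\dim\mathcal G\le m$.

The rank determines the size of the convolution. Swaps move $S$ by $O(N)$ within a lattice of rank $r$, so $S$ takes $O(N^r)$ values. Under a full-support distribution, with probability tending to 1, some $r$ linearly independent values of $g^-$ each occur $\Omega(N)$ times. Then $S$ takes $\Omega(N^r)$ values.

A **local sequence** at a tie $P$ is a sequence of distributions $P_N=P+(\xi+o(1))/\sqrt N$. Its **drift** is $\delta=\xi\psi_P=\lim\sqrt N\Delta(P_N)$. The next lemma adapts the standard analysis of permutation tests (Romano, 1990; Chung and Romano, 2013).

**Lemma 1.** *Take a local sequence at a tie $P$. Assume that $\sigma(P)>0$, or that $\sigma(P^\circ)>0$ and $\delta=0$. Let $T=|\Delta(\hat P)|/s(\hat P)$, where $s$ is continuous and positive at $P$ and $P^\circ$. Then*
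$$\sqrt N\,T\Rightarrow|\delta+\sigma(P)Z|/s(P).$$
*With probability tending to 1, the test rejects exactly when $\sqrt N\,T>z\,\sigma(P^\circ)/s(P^\circ)$.*

*Proof.* The first claim follows from the central limit theorem and the delta method.

Let $P^*$ be the empirical distribution after swapping. With independent uniform signs $\epsilon_n$,
$$P^*-\hat P^\circ=\frac1{2N}\sum_n\epsilon_n(\mathbb 1_{\omega_n}-\mathbb 1_{\bar\omega_n}).$$
We have $\Delta(\hat P^\circ)=0$ and $\hat P^\circ\to P^\circ$ in probability. Also, $\psi_{P^\circ}$ changes sign under swapping. A Taylor expansion gives
$$\sqrt N\Delta(P^*)=N^{-1/2}\sum_n\epsilon_n\psi_{P^\circ}(\omega_n)+o_p(1).$$
The summands are bounded, and the conditional variance tends to $\sigma(P^\circ)^2$. So the conditional law of $\sqrt N$ times the swapped statistic converges in probability to the law of $\sigma(P^\circ)|Z|/s(P^\circ)$. The upper $\alpha$-quantile of this law is unique and equals the stated threshold. The limit of $\sqrt N\,T$ has no atom there. ∎

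In particular, at a fixed tie with $\sigma(P)>0$, the plain test rejects with limiting probability
$$2\Phi\big(-z\,\sigma(P^\circ)/\sigma(P)\big). \tag{3}$$

**Example.** Let two entries be equally likely. The first has one gold positive and two gold negatives; $U$ labels all three positive and $V$ labels none positive. The second is one gold positive that both systems find. Both systems have $F_1=2/3$.

Suppose the first entry occurs $K\ge1$ times. A system that receives $U$'s output on $k$ of these occurrences scores
$$f(k)=\frac{2(k+N-K)}{3k+2N-K}.$$
This function is strictly monotone unless $K=N/2$. For odd $N$, the statistic $|f(k)-f(K-k)|$ is therefore largest exactly at $k\in\{0,K\}$, and $p=2^{1-K}$. With $N=21$ and $\alpha=0.05$, the exact test rejects whenever $K\ge6$. This happens more than 98% of the time.

## 4 The Error of the Plain Test

### 4.1 One Token per Entry

In binary classification, the error depends only on the two recalls, and a change of $h_N$ removes it.

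**Theorem 1.** *Let $G=1$. Consider a tie with $F_1$ score $F\in(0,1)$ and recalls $r_U,r_V$, at which the systems disagree with positive probability. The plain test rejects with limiting probability*
$$2\Phi\Big(-z\,\frac{2\sqrt{r_Ur_V}}{r_U+r_V}\Big)\ \ge\ \alpha .$$
*The maximum over these ties is $2\Phi\big(-z\sqrt{F(2-F)}\big)$. The rank-2 statistic $|\Delta(\hat P)|\sqrt{\hat Pd\cdot\hat Pd'}$ has limiting rejection probability exactly $\alpha$ at all of them.*

*Proof.* The residual $R$ equals $1-J$ with probability $Ja$, equals $-J$ with probability $(1-J)a$, and is otherwise 0. Hence $PR^2/a=J(1-J)$, and likewise $PR'^2/b=J(1-J)$. Take expectations in the identity
$$\Big(\frac Ra-\frac{R'}b\Big)^2=\frac{(R-R')^2}{ab}+\Big(\frac1a-\frac1b\Big)\Big(\frac{R^2}a-\frac{R'^2}b\Big).$$
The last term contributes zero, so (1) gives $\sigma(P^\circ)/\sigma(P)=2\sqrt{ab}/(a+b)$. The formula now follows from (3), and the upper bound from (2).

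For equality, let a token be a gold positive with probability $J$. Let $U$ always predict positive. Let $V$ find each gold positive with probability $J$ and make no false positives. Both systems score $F$, and the recalls are $1$ and $J$.

The last claim is Lemma 1 with $s(P)=(Pd\cdot Pd')^{-1/2}$. ∎

At $\alpha=0.05$, the worst rate is about $0.051$ for $F=0.9$, $0.090$ for $F=0.5$, and $0.24$ for $F=0.2$.

### 4.2 Longer Entries

For longer entries, the worst case depends on how well $J$ is approximated by fractions. Consider the fractions $i/j$ with $i,j\ge0$ and $1\le i+j\le G$, including $1/0$. If $J$ is one of them, set $\eta=0$. Otherwise let $i_1/j_1>J>i_2/j_2$ be its two neighbors, in lowest terms, and set
$$\varepsilon_1=i_1-Jj_1,\qquad \varepsilon_2=Jj_2-i_2,\qquad \eta=\varepsilon_1\varepsilon_2(\varepsilon_1+\varepsilon_2).$$

**Theorem 2.** *For $F\in(0,1)$, let $E(F,G)$ be the supremum, over ties with $F_1$ score $F$, of the upper limit of the plain test's rejection probability. Then*
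$$1-E(F,G)=\Theta\big(\sqrt{\eta/G}\big),$$
*with constants depending only on $F$ and $\alpha$. In particular, $E(F,G)\ge1-O(1/G)$, and $E(F,G)=1$ exactly when $J=i/j$ for some positive integers with $i+j\le G$.*

*Proof.* Suppose first that $\eta>0$. The numbers $i_k/(i_k+j_k)$ are adjacent in the Farey sequence of order $G$. Hence $i_1j_2-i_2j_1=1$ and $i_1+j_1+i_2+j_2>G$ (Hardy and Wright, 1979, Theorems 28 and 30). The first relation gives
$$\varepsilon_2j_1+\varepsilon_1j_2=1,\qquad \varepsilon_2i_1+\varepsilon_1i_2=J. \tag{4}$$
Adding these equations shows that $\min(\varepsilon_1,\varepsilon_2)\le2/G$ and $\varepsilon_1+\varepsilon_2\le2$. Thus $\eta\le8/G$. By (3), it suffices to show that the infimum of $\sigma(P^\circ)/\sigma(P)$ has order $\sqrt{\eta/G}$.

*Construction.* For $k=1,2$, take an entry with $i_k$ gold positives and $j_k$ gold negatives. Let $U$ label all of its tokens positive and $V$ none. Give these entries masses $\varepsilon_2$ and $\varepsilon_1$, respectively. By (4), they contribute $(J,J+1)$ to $(t,d)$ and $(0,J)$ to $(t',d')$. They contribute $\eta$ to $P(R-R')^2$. When $\eta=0$ and $J=i/j$, one such entry of mass $1/j$ makes the same contributions.

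Add an entry of $G$ gold positives missed by both systems, with mass $1/G$. Add a single gold positive found by both, with mass $J(1+J)/(1-J)$. The result is a tie with score $F$, in which $b=(1+J)/(1-J)$ and $a=b+1$. By (1), $\sigma(P^\circ)=2c\sqrt\eta/(a+b)$. The missed entry alone gives $\sigma(P)\ge cJ\sqrt G/(ab)$. This proves one direction and settles the case $\eta=0$.

*Matching bound.* Let $\eta>0$ and take any tie with score $F$. By symmetry, assume $a\ge b$. For an entry, put
$$i=t-t',\qquad j=d-d',\qquad e=R-R'=i-Jj.$$
Since $j$ is the difference in false positives, $|i|+|j|\le G$. Write $(i,j)=n_1(i_1,j_1)+n_2(i_2,j_2)$ with integers $n_1,n_2$. Then $n_1n_2\le0$, since otherwise $|i|+|j|>G$. Also, $e=n_1\varepsilon_1-n_2\varepsilon_2$.

By (4), the number $\lambda=j_1/\varepsilon_1-\varepsilon_1/\eta$ also equals $\varepsilon_2/\eta-j_2/\varepsilon_2$. Therefore
$$j-\lambda e=\frac{n_1\varepsilon_1^2+n_2\varepsilon_2^2}{\eta}\le\frac{(n_1\varepsilon_1-n_2\varepsilon_2)^2}{\eta}=\frac{e^2}\eta .$$
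As $Pe=0$, taking expectations gives $a-b\le Pe^2/\eta$, and so $(a-b)^2\le a\,Pe^2/\eta$. Moreover, $|R'|\le d'\le G$ gives $PR'^2\le Gb$. By the triangle inequality,
$$\frac{\sigma(P)}c\le\frac{\sqrt{Pe^2}}a+\frac{a-b}{ab}\sqrt{PR'^2}\le\sqrt{\frac{Pe^2}{ab}}\,\Big(1+\sqrt{G/\eta}\Big).$$
If $\sigma(P)>0$, then (1) and (2) yield
$$\frac{\sigma(P^\circ)}{\sigma(P)}\ge\frac{\sqrt{F(2-F)}}{1+\sqrt{G/\eta}}=\Omega\big(\sqrt{\eta/G}\big).$$
If $\sigma(P)=0<\sigma(P^\circ)$, the rejection probability tends to 0 by Lemma 1. If $\sigma(P^\circ)=0$, then $i=j=0$ almost surely and the test never rejects. ∎

### 4.3 Other Metrics

Call a metric **accuracy-like** if $D(x)$ is always a positive multiple of one fixed matrix $w$. Given the gold counts, such a metric is an increasing function of the single total $w\cdot x$. For rational $w$, this is the one-dimensional case of Zmigrod et al. (2022).

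**Theorem 3.** *For an accuracy-like metric, the plain test has limiting rejection probability at most $\alpha$ at every tie with positive expected confusion matrices. For every other metric, there are ties at which this probability is $1-O(G^{-1/2})$.*

*Proof.* Let $\mu,\nu$ be positive matrices with equal row sums and $\varphi(\mu)=\varphi(\nu)$.

Suppose that $\varphi$ is accuracy-like. Integrating along the segment from $\nu$ to $\mu$ gives $w\cdot(\mu-\nu)=0$. So $\varphi$ is invariant under translation along $\mu-\nu$, and its gradients at $\mu$, $\nu$ and their midpoint coincide. At a tie with these means, $\sigma(P)=\sigma(P^\circ)$. If this value is positive, apply (3). If it is zero, then $w\cdot(X-X')=0$ almost surely, and $p=1$ with probability tending to 1.

Next suppose that $\nabla\varphi(\mu)=\nabla\varphi(\nu)$ for all such pairs. Take any $x$ and any $e\perp D(x)$ with zero row sums. The implicit function theorem gives a curve through $x$, with tangent $e$, on which $\varphi$ and the row sums are constant. The gradient is constant on this curve, so $\nabla^2\varphi(x)e=0$. By symmetry of the Hessian, every directional derivative of $D$ at $x$ is orthogonal to every such $e$, and hence parallel to $D(x)$. Thus $D/\|D\|$ is constant, and $\varphi$ is accuracy-like.

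Any other metric therefore has a pair $\mu,\nu$ whose gradients differ in some coordinate $(y_0,u_0)$. Give each single token $(y,u,v)$ the mass $\mu_{yu}\nu_{yv}/\sum_k\mu_{yk}$. This measure has means $\mu$ and $\nu$. Replace the token $(y_0,u_0,u_0)$ by an entry of $G$ copies of it, and divide its mass by $G$. The means and $\sigma(P^\circ)$ do not change, while $\sigma(P)^2=\Omega(G)$. Now apply (3). ∎

## 5 A Lower Bound for Structured Test Statistics

We now allow every structured statistic. Call its test **valid** if the rejection probability has upper limit at most $\alpha$ along every local sequence of ties, at every full-support tie.

For a full-support tie $P$, let $\beta(P,\xi)$ be the lower limit of the rejection probability under $P+\xi/\sqrt N$. Call the test **sensitive** if $\beta(P,\xi)>\alpha$ whenever the drift is nonzero. This asks only that the test do better than rejecting at random.

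### 5.1 The Necessary Totals

Let $A(\omega)$ list $g(\omega)$ together with the indicators of all unordered pairs $\{\omega_0,\bar\omega_0\}$. The sum $A_N=\sum_nA(\omega_n)$ determines both the observed statistic and its permutation distribution. Hence it determines the decision. The indicators span the swap-invariant functions, so
$$f\text{ is a linear function of }A\iff f^-\in\mathcal G. \tag{5}$$
Let $\mathcal L$ be the span of the coordinates of $X-X'$.

The next lemma shows that real differences near one tie can be indistinguishable from noise at another. It uses a Gaussian mixture over means to imitate a larger variance, a device that goes back to Lehmann and Stein (1948).

**Lemma 2.** *Let the test be valid, and let $P$ be a full-support tie.*

*(a) If $\psi_P^-\notin\mathcal G$, then for every $\delta$ there is a direction $\xi$ with drift $\delta$ and $\beta(P,\xi)\le\alpha$.*

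*(b) Suppose $\mathcal L\subseteq\mathcal G$. Let $Q$ have full support, with $QA=PA$ and $\sigma(Q)>\sigma(P)$. Then there is a random direction $\xi$ with drift distributed as $\mathcal N(0,\sigma(Q)^2-\sigma(P)^2)$ and $\mathbb E\,\beta(P,\xi)\le\alpha$.*

*Proof.* Let $H$ be the span of the differences $A(\omega)-A(\omega')$. The map $\xi\mapsto\xi A$ sends the signed measures of total mass zero onto $H$. Let $\Sigma_P$ be the covariance of $A$ under $P$.

By the local limit theorem in App. A, there are functions $\chi_N:H\to\{0,1\}$, depending only on the test and on $PA$, with the following property. Along a local sequence with direction $\xi$, the rejection probability is
$$\int\chi_N\,d\mathcal N(\xi A,\Sigma_P)+o(1). \tag{6}$$

(a) By (5), there is a $\xi$ with $\xi A=0$ and $\xi\psi_P=\delta$. It has total mass zero, since constants are linear in $A$. By (6), its rejection probability is within $o(1)$ of that under $P$.

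(b) By (5), $X$ and $X'$ are linear in $A$. Hence $Q$ is a tie, and $\psi_Q=\psi_P=\ell\cdot A$ for some vector $\ell$. Moreover,
$$\ell^\top(\Sigma_Q-\Sigma_P)\ell=\sigma(Q)^2-\sigma(P)^2>0 .$$
Let $\Pi$ be the orthogonal projection onto $H\cap\ell^\perp$. The form $\Sigma_Q-\Sigma_P$ is positive on the line in $H$ orthogonal to this subspace. By the Schur complement criterion,
$$\Gamma=\Sigma_Q-\Sigma_P+K\Pi$$
is positive definite on $H$ for large $K$.

Choose centered Gaussian directions $\xi,\xi'$ such that $\xi A$ has covariance $\Gamma$ and $\xi'A$ has covariance $K\Pi$. The drift of $\xi$ has the stated law, and $\xi'\psi_Q=0$.

Since $\Delta$ has nonzero differential at $Q$, each realization of $\xi'$ is the direction of a local sequence of ties at $Q$. The same functions $\chi_N$ serve at $P$ and at $Q$. Using (6) and Fatou's lemma on each side, and validity in the last step,
$$\mathbb E\,\beta(P,\xi)\le\liminf_N\int\chi_N\,d\mathcal N(0,\Sigma_P+\Gamma)\le\limsup_N\int\chi_N\,d\mathcal N(0,\Sigma_Q+K\Pi)\le\alpha .$$
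The middle step holds because the two covariances are equal. ∎

We can now characterize the totals that admit a good test. Define
$$\mathcal W=\mathcal L+\operatorname{span}\{(\psi_P^2)^-:P\text{ a full-support tie}\}.$$

**Theorem 4.** *If a structured test is valid and sensitive, then $\mathcal W\subseteq\mathcal G+\mathcal L$. Conversely, if $\mathcal W\subseteq\mathcal G$, then some structured test with the same space $\mathcal G$ is valid and sensitive. Its limiting power at a full-support tie $P$ and drift $\delta$ is $\mathbb P[|Z+\delta/\sigma(P)|>z]$.*

*Proof.* For necessity, append $X$ and $X'$ to $g$ and let $h_N$ ignore them. The test is unchanged, and $\mathcal G$ becomes $\mathcal G+\mathcal L$. Suppose $(\psi_P^2)^-$ lies outside this space. By (5), there is a signed measure $\theta$ with $\theta A=0$ and $\theta\psi_P^2>0$. For small $\epsilon>0$, the distribution $Q=P+\epsilon\theta$ has full support, and $\sigma(Q)^2=Q\psi_P^2>\sigma(P)^2$. Lemma 2(b) then yields a direction with nonzero drift and $\beta\le\alpha$. This contradicts sensitivity.

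For sufficiency, we studentize. Use $A$ as the list of totals, which leaves $\mathcal G$ unchanged. Let $\pi$ be a linear projection from all functions of an entry onto the linear functions of $A$. Set $s(P)^2=P[\pi(\psi_P^2)]$. Both $\Delta(P)$ and $s(P)$ depend only on $PA$, so $T=|\Delta(\hat P)|/s(\hat P)$ is structured. We put $T=0$ where it is undefined. By (5), $s=\sigma$ at every full-support tie, including $P^\circ$. Lemma 1 gives the stated power. ∎

**Corollary 1.** *For $F_1$, the least rank of a valid and sensitive structured test is 2 when $G=1$, and 5 for every $G\ge2$.*

*Proof.* Here $\mathcal L=\operatorname{span}\{t^-,d^-\}$. By (1),
$$\psi_P^-=c\,(a^{-1}+b^{-1})\,(t-Jd)^-,\qquad (\psi_P^2)^-=c^2(a^{-2}-b^{-2})\,(t^2-2Jtd+J^2d^2)^- .$$
Every $J\in(0,1)$ has a full-support tie with $a\ne b$. To build one, choose positive confusion matrices with equal row sums, this value of $J$, and different recalls in $(J,1)$. Draw tokens independently from the single-token measure in the proof of Theorem 3, and draw the entry length uniformly.

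Varying $J$ in Lemma 2(a) shows that a valid and sensitive test has $\mathcal L\subseteq\mathcal G$. Varying $J$ in the second formula gives
$$\mathcal W=\operatorname{span}\{t^-,\ d^-,\ (t^2)^-,\ (td)^-,\ (d^2)^-\}.$$
By Theorem 4, the least rank is $\dim\mathcal W$. For $G=1$ we have $t^2=td=t$ and $d^2=d$, so the dimension is 2.

For $G\ge2$, let $f(t,d)$ be a polynomial of degree at most 2 with $f^-=0$.

- Entries with two gold negatives give $f(0,0)=f(0,1)=f(0,2)$.
- Entries with two gold positives give $f(0,2)=f(1,2)=f(2,2)$.
- A single gold positive gives $f(0,1)=f(1,1)$.

A quadratic that is constant on these six points is constant. The five functions are therefore independent. ∎

**Example.** An explicit rank-5 statistic is
$$|\Delta(\hat P)|\Big/\sqrt{\hat P\,(R/a-R'/b)^2},\qquad a=\hat Pd,\quad b=\hat Pd',\quad J=\frac{\hat P(t+t')}{a+b}.$$
Its cross terms $tt'$, $dd'$ and $td'+t'd$ are swap-invariant and add nothing to the rank. The omitted factor $c$ is swap-invariant too, so Lemma 1 gives the power stated in Theorem 4.

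### 5.2 The Price of a Lower Rank

Corollary 1 leaves room for a cheaper test that is only slightly conservative. We show that on long entries there is none. Define the **resolution** of a test as
$$\rho=\sup\big\{\,|\xi\psi_P|/\sigma(P)\ :\ P\text{ a full-support tie},\ \beta(P,\xi)\le1/2\,\big\}.$$
This is the largest difference, in standard errors, that the test can miss half of the time.

**Theorem 5.** *Consider valid structured tests for $F_1$ with $G\ge20$.*

*(a) Every test of rank at most 2 has $\rho=\infty$. This includes every statistic of the four totals of Zmigrod et al. (2022).*

*(b) Every test of rank at most 4 has $\rho=\Omega(\sqrt G)$ as $G\to\infty$, with an absolute constant.*

*(c) Some test of rank at most 4 has $\rho\le z\sqrt{2G}$, and some test of rank 5 has $\rho\le z$.*

*Proof.* If $\mathcal L\not\subseteq\mathcal G$, then some full-support tie has $\psi_P^-\notin\mathcal G$, and Lemma 2(a) gives $\rho=\infty$. For (a) and (b), we may therefore assume $\mathcal L\subseteq\mathcal G$.

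In the setting of Lemma 2(b), Markov's inequality gives $\mathbb P[\beta>1/2]\le2\alpha\le1/2$. Since $\mathbb P[|Z|\ge2/3]>1/2$, it follows that
$$\rho\ge\tfrac23\sqrt{\sigma(Q)^2/\sigma(P)^2-1}. \tag{7}$$
We construct pairs $P,Q$ for which this ratio is large.

*A family of entries.* For $0\le2i\le j$, let $e(i,j)$ have $j$ gold positives and $j$ gold negatives. System $V$ finds $i$ positives and makes no false positives. System $U$ finds $2i$ positives and labels every negative positive. Thus $(t,d)=(2i,2j)$ and $(t',d')=(i,j)$, so $R=2R'$ for every $J$.

Fix $J=1/k_0$ with $k_0\in\{3,4,5\}$. Suppose $\theta_+,\theta_-$ are nonzero nonnegative measures on these entries such that
$$\theta_+-\theta_-\text{ annihilates }\mathcal G,\qquad \theta_+R'=\theta_-R'=0. \tag{8}$$
Let $e_0$ be an entry with $k_0$ gold positives and $2k_0$ gold negatives, on which $(t,d)=(3,3k_0)$ and $(t',d')=(1,k_0)$. It has $R=R'=0$. Set
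$$P=\theta_++\bar\theta_-+\lambda\mathbb 1_{e_0},\qquad Q=\bar\theta_++\theta_-+\lambda\mathbb 1_{e_0}.$$
By (8), both are ties with this value of $J$, and $PA=QA$.

The function $d-2d'$ is zero on each $e(i,j)$, negative on its swap, and positive on $e_0$. So we can choose $\lambda\ge0$ with $a=2b$. Then $\psi_P=\psi_Q=c(R-2R')/a$ vanishes except on swapped entries. On the swap of $e(i,j)$ it equals $-3c\,R'(e(i,j))/a$. Consequently,
$$\sigma(Q)^2:\sigma(P)^2=\theta_+R'^2:\theta_-R'^2. \tag{9}$$
To obtain full support, add to both measures the same small multiple of a full-support tie with the same $J$, and normalize. By continuity, (7) holds with the ratio in (9), even when that ratio is infinite.

(a) Here $\mathcal G=\mathcal L$. Take $J=1/4$, $\theta_+=\mathbb 1_{e(1,3)}+\mathbb 1_{e(1,5)}$ and $\theta_-=2\cdot\mathbb 1_{e(1,4)}$. Then (8) holds, and $\theta_-R'^2=0<\theta_+R'^2$.

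(b) Let $M=\lfloor G/10\rfloor$. The three signed measures
$$\zeta_k=\mathbb 1_{e(M,Mk)}-M\,\mathbb 1_{e(1,k)},\qquad k\in\{3,4,5\},$$
annihilate $\mathcal L$. Since $\dim(\mathcal G/\mathcal L)\le2$, some nonzero combination $\theta=\sum_kw_k\zeta_k$ annihilates $\mathcal G$.

After rescaling, possibly by a negative number, two of the $w_k$ are nonnegative and sum to 1. Indeed, either two nonzero coefficients share a sign, or a zero coefficient can be paired with a nonzero one. Let $k_0$ be the remaining index, and take $J=1/k_0$.

Put $r_k=R'(e(1,k))=1-k/k_0$ and $B=\sum_kw_kr_k^2$. Then $r_{k_0}=0$ and $B\ge1/25$. The positive and negative parts of $\theta$ satisfy
$$\theta_+R'^2=M^2B,\qquad \theta_-R'^2=MB,\qquad \theta_+R'=\theta_-R'=M\sum_kw_kr_k .$$
The last quantity has absolute value at most $M\sqrt B\le5MB$.

Cancel it by adding to both parts the same multiple of $e(0,1)$ or of $e(1,2)$. These entries have $R'=-J<0$ and $R'=1-2J>0$, respectively. Since $|R'|\le1$ on both, each second moment grows by at most $5MB$. Now (8) holds, and the ratio in (9) is at least $M/6$. Apply (7).

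(c) The rank-5 claim follows from Theorem 4 and Corollary 1.

For rank 4, put $q=(t+t')/(d+d')$, reading $0/0$ as 0 throughout. Let $g$ list $t,d,qt,qd$, with denominators cleared, together with the pair indicators. Since $q$ is swap-invariant, $\mathcal G=\operatorname{span}\{t^-,d^-,qt^-,qd^-\}$. At a tie, $\big(\psi_P^2/(d+d')\big)^-$ is a multiple of
$$\frac{R^2-R'^2}{d+d'}=(t^--Jd^-)(q-J)\in\mathcal G .$$
With $\pi$ as in Theorem 4, set $s(P)^2=2G\cdot P\big[\pi\big(\psi_P^2/(d+d')\big)\big]$. Wherever $\psi_P\ne0$, we have $1\le d+d'\le2G$. Hence $\sigma\le s\le\sqrt{2G}\,\sigma$ at full-support ties.

Let $T_0=\sqrt N|\Delta(\hat P)|/s(\hat P)$, and use the statistic $T_0\,\mathbb 1[T_0>z]$. This test rejects exactly when $T_0>z$ and the test based on $T_0$ rejects. By Lemma 1, the latter has limiting threshold $z\sigma(P^\circ)/s(P^\circ)\le z$. The limiting power is therefore $\mathbb P[|\delta+\sigma(P)Z|>z\,s(P)]$. It is at most $\alpha$ for $\delta=0$, and it exceeds $1/2$ for $|\delta|\ge z\sqrt{2G}\,\sigma(P)$. ∎

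## 6 Conclusion

We determined how far exact paired-permutation testing with fixed totals extends from exchangeable systems to systems with equal $F_1$, for i.i.d. entries and large $N$. In binary classification, rescaling the statistic restores the level without enlarging the convolution. For longer entries, a valid and sensitive test needs rank five, and a valid test of lower rank misses some differences of $\Omega(\sqrt G)$ standard errors. We leave open whether rank three permits finite resolution on long entries.

## Ethical Concerns

This work is theoretical and uses no data. Our examples are worst cases, and they do not show that any particular published comparison is wrong.

## A Proof of Equation (6)

We follow the classical proof of the lattice local limit theorem (Gnedenko and Kolmogorov, 1954), allowing the distribution to vary with $N$.

The differences $A(\omega)-A(\omega')$ generate a lattice in $H$. Subtract one fixed value of $A$ and choose a basis, so that $A$ takes values in $\mathbb Z^k$ and its differences generate $\mathbb Z^k$. Let $\phi_N$ be the characteristic function of $A$ under $P_N$. For large $N$, the masses $P_N(\omega)$ are bounded away from zero. Hence, for some $c_0>0$ and all $\vartheta\in[-\pi,\pi]^k$,
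$$1-|\phi_N(\vartheta)|^2=\sum_{\omega,\omega'}P_N(\omega)P_N(\omega')\big(1-\cos\big(\vartheta\cdot(A(\omega)-A(\omega'))\big)\big)\ge c_0\|\vartheta\|^2 .$$
Near zero, this holds because the differences span $\mathbb R^k$. Elsewhere it follows by compactness, because they generate $\mathbb Z^k$.

In the Fourier inversion formula for $\mathbb P[A_N=x]$, rescale $\vartheta$ by $\sqrt N$. The bound above and dominated convergence show that, uniformly in $x$, the quantity $N^{k/2}\,\mathbb P[A_N=x]$ is within $o(1)$ of the $\mathcal N(0,\Sigma_P)$ density at $(x-NP_NA)/\sqrt N$.

Let $W$ be uniform on $[0,1)^k$ and independent of the data. Since $NP_NA=N\,PA+\sqrt N(\xi A+o(1))$, the density of
$$(A_N+W-N\,PA)/\sqrt N$$
converges pointwise to that of $\mathcal N(\xi A,\Sigma_P)$. By Scheffé's lemma, the convergence holds in total variation. Given $PA$, rounding recovers $A_N$ from this variable, so the decision is a function $\chi_N$ of it. This proves (6). ∎

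## B Paired-Permutation Tests for Macro-$F_1$

For a confusion matrix $x$, let $n_k$ be the sum of row $k$ plus the sum of column $k$. Macro-$F_1$ is $\varphi(x)=\frac1C\sum_k2x_{kk}/n_k$. Moving mass from an error to the diagonal of its row has a positive derivative, so $D\ne0$. The plain test has rank at most $2C$.

**Corollary 2.** *For macro-$F_1$ with $C\ge4$ and any $G\ge1$, the least rank of a valid and sensitive structured test is $\Theta(C^2)$. It is at least $(C-2)(C-3)/2$.*

*Proof.* The function $\psi_P$ is linear in the $4C$ counts $x_{kk},n_k$ of the two systems. Let $g$ list $X$, $X'$ and all pairwise products of these counts. Theorem 4 gives the upper bound.

For the lower bound, put $f_k=2x_{kk}/(Cn_k^2)$. Then $\varphi=\sum_kf_kn_k$, and $\partial\varphi/\partial x_{yu}=-f_y-f_u$ for $y\ne u$. Let $f$ and $f'$ denote these vectors at $PX$ and $PX'$.

We first show that $(f,f')$ covers an open set as $P$ ranges over full-support ties. Start from two equal positive matrices with $f_1\ne f_2$, and keep the row sums fixed. The off-diagonal cells form a connected bipartite graph on rows and columns. So the diagonal and the column sums can be perturbed freely, subject only to the total mass. Hence each system's $f_k$ and $n_k$ can be perturbed freely with $\sum_kn_k$ fixed. For any nearby $(f,f')$, moving mass between $n_1$ and $n_2$ of the first system restores the tie. The resulting matrices are realized with full support as in Corollary 1, up to a fixed scale.

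Now restrict all functions to single tokens $(C,u,v)$ with $u,v<C$. There, $\mathcal L$ consists of the functions $\kappa(u)-\kappa(v)$ and has dimension $C-2$. Also, $\psi_P=\text{const}-f_u+f'_v$, so
$$(\psi_P^2)^-\equiv-2\,(f_uf'_v-f_vf'_u)\pmod{\mathcal L}.$$
As $(f,f')$ covers an open set, these arrays span all antisymmetric functions of $(u,v)$. By Theorem 4, the rank is at least $\binom{C-1}2-(C-2)=(C-2)(C-3)/2$. ∎
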